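# Quantum measurement tomography at the cost of a confusion matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many uses of an unknown quantum measurement are needed to learn it when the protocol is unrestricted. For a POVM with $L$ outcomes in dimension $d$, and error $\epsilon$ in the operational (worst-case) distance, the answer is $\widetilde\Theta((d^2+dL)/\epsilon^2)$. The lower bound holds against all adaptive and coherent strategies, and the logarithmic factors disappear when $\epsilon\le\min\{d,L\}^{-1/2}$. An arbitrary $n$-qubit detector with $2^n$ outcomes, which has about $8^n$ parameters, can therefore be learned from $\widetilde{\mathcal O}(4^n/\epsilon^2)$ uses. Learning only its classical confusion matrix already takes $\Omega(4^n/\epsilon^2)$. The same method shows that learning a channel on a $d$-dimensional system in induced trace distance takes $\widetilde\Theta(d^3/\epsilon^2)$ uses, compared with $\Theta(d^4/\epsilon^2)$ in diamond distance. The upper bounds rest on a collective penalized-likelihood estimator that predicts exponentially many small probabilities with relative accuracy. This estimator needs quantum memory, and we do not know an efficient implementation.

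## 1 Introduction

Readout errors affect every result that a quantum device produces, and correcting them requires a model of the detector. The usual model is the confusion matrix, which lists the outcome distribution for each computational basis state [1, 2]. It leaves open how the detector responds to superpositions. A guarantee for all inputs requires quantum measurement tomography (QMT), the reconstruction of the full positive operator-valued measure (POVM) [3, 4]. The error that matters for mitigation is the operational distance: the largest total variation distance, over all input states, between the true and predicted outcome distributions [1].

Zambrano, Ramos-Calderer and Kueng studied the sample complexity of this task [5]. Their projected least-squares protocol reaches error $\epsilon$ with $\mathcal O((d^3+d^2L)/\epsilon^2)$ uses of an $L$-outcome POVM in dimension $d$. They also gave matching lower bounds for non-adaptive single-copy protocols, with the packing for the term $d^2L$ covering the range $\epsilon=\mathcal O(d^{-1/2})$. A POVM has $d^2(L-1)$ real parameters and a confusion matrix has $d(L-1)$. It is therefore natural to suspect that a full characterization must cost a factor $d$ more than a classical one.

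Known results for unrestricted protocols do not decide this. Mele and Bittel showed that $\mathcal O(d^2/\epsilon^2)$ uses suffice for two outcomes [6]. Channel tomography in diamond distance has since been settled [6–8], and the role of quantum memory in it has been studied [9]. For a generic POVM, whose Kraus rank is $dL$, the diamond-distance bound gives $\mathcal O(d^2L^2/\epsilon^2)$. None of these bounds falls below the number of parameters.

Our main result is that the unrestricted sample complexity of QMT is

$$
N=\widetilde\Theta\!\left(\frac{d^2+dL}{\epsilon^2}\right) \tag{1}
$$

for all $d,L\ge2$ and $\epsilon\le1/9$ (Theorems 4 and 8). The upper and lower bounds differ by a factor $\mathcal O(\ln^4(dL/\epsilon))$. They agree up to a constant when $\epsilon\le\min\{d,L\}^{-1/2}$ (Theorem 5). The first term in Eq. (1) is the cost of learning one two-outcome measurement, and the second is the cost of learning a confusion matrix. For $L\ge d$, the whole detector thus costs essentially as much as its classical part.

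We prove the result in a form that also covers channels with a quantum output of dimension $b$. Predicting the output state for every input, to trace distance $\epsilon$, takes $\widetilde\Theta((d^2+db^2)/\epsilon^2)$ uses. Lancien and Winter showed that channels can be compressed substantially in this distance [10]. Our result gives a corresponding saving for learning them.

QMT can be viewed as shadow tomography [11] of the Choi state. One must estimate $M=e^{\Theta(d+L)}$ probabilities, each at most $1/d$, to precision $\epsilon/d$. For additive error $\alpha$ in dimension $D$, the best known general bounds are $\mathcal O(\ln^2M/\alpha^2)$ [12, 13] and $\mathcal O(\ln M\sqrt{\ln D}/\alpha^3)$ [14]. Even after grouping $d$ copies to make the probabilities constant, they lead to $\mathcal O(d(d+L)^2/\epsilon^2)$ and $\widetilde{\mathcal O}(d^{3/2}(d+L)/\epsilon^3)$ uses. Unbiased collective estimators [15] have the right leading variance, but a second-order term dominates when there are fewer copies than parameters. We prove a relative-error theorem (Theorem 3) that is linear in $\ln M$ and holds at every precision.

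Several of its ingredients have precedents. We use the integral form of the pretty good measurement [16], which also appears in Ref. [13], to run a quantum version of exponential weights with a random stopping time [17]. For the related problem of threshold search, see Ref. [14, App. A]. Our candidate states are built from matrix exponentiated updates [18, 19] and penalized by description length [20]. Their variance is controlled by a midpoint comparison, as in Audibert's star estimator [21]. The principle that a nearly optimal predictor passes all simple tests is familiar from multicalibration [22]. The step that yields Eq. (1) is to show that, under a slowly increasing penalty, each batch of copies halves the likelihood gain that remains available. Only logarithmically many batches are then needed.

## 2 Preliminaries

A POVM on $\mathbb C^d$ is a tuple $E=(E_1,\dots,E_L)$ of positive semidefinite matrices that sum to $\mathbb 1$. We identify it with the channel

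$$
\Phi_E(X)=\sum_{j=1}^L\operatorname{tr}(E_jX)\,|j\rangle\langle j|.
$$

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the trace norm.

**Definition 1 (Operational distance).** For channels $\Phi,\Psi$ from $\mathbb C^d$ to $\mathbb C^b$, let

$$
d_{\rm op}(\Phi,\Psi)=\max_{\varrho}\tfrac12\|\Phi(\varrho)-\Psi(\varrho)\|_1,
$$

where $\varrho$ ranges over the states on $\mathbb C^d$.

For POVMs this is the distance used in Refs. [1, 5]. For general channels it is the induced trace distance.

**Definition 2 (Protocol).** A protocol with $N$ uses is any quantum circuit that calls the unknown channel at most $N$ times and has a classical output. Ancillas, quantum memory and adaptive operations between calls are allowed.

In particular, a detector returns only its outcome. The protocol has no access to a post-measurement state of the measured system or to a dilation.

We treat two cases together, with $d,b\ge2$. In the *measurement case*, $b=L$ and $\mathcal B$ is the space of real diagonal $L\times L$ matrices. In the *channel case*, $\mathcal B$ is the space of all Hermitian $b\times b$ matrices. Put

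$$
m=\dim_{\mathbb R}\mathcal B=\begin{cases}L&\text{for measurements,}\\ b^2&\text{for channels.}\end{cases}
$$

A channel is *admissible* if it maps states into $\mathcal B$. In the measurement case, the admissible channels are exactly the maps $\Phi_E$.

Following Ref. [5], we extend the distance to unphysical estimates. For Hermiticity-preserving maps, set

$$
d_{\rm ext}(\Phi,\Psi)=\tfrac12\max_{W\in\mathcal B,\ \|W\|\le1}\big\|(\Phi-\Psi)^\dagger(W)\big\|.
$$

This satisfies the triangle inequality and equals $d_{\rm op}$ on admissible channels.

Fix a $1/4$-net $\mathcal N$ of the unit sphere of $\mathbb C^d$ with $|\mathcal N|\le9^{2d}$. Fix also a $1/2$-net $\mathcal W$ of the unit ball of $(\mathcal B,\|\cdot\|)$ with $\mathbb 1\in\mathcal W$ and $|\mathcal W|\le5^m+1$. Passing to each net costs a factor 2 [23], so

$$
d_{\rm ext}(\Phi,\Psi)\le2\max_{u\in\mathcal N,\,W\in\mathcal W}\big|\operatorname{tr}\big[W(\Phi-\Psi)(|u\rangle\langle u|)\big]\big|. \tag{2}
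$$

Applying $\Phi$ to half of a maximally entangled state prepares its Choi state $\rho$, of dimension $D=db$. Any state $\sigma$ on $\mathbb C^d\otimes\mathbb C^b$ defines a map $\Phi_\sigma(X)=d\operatorname{tr}_1[(X^T\otimes\mathbb 1)\sigma]$, and $\Phi_\rho=\Phi$. With $P_u=|u\rangle\langle u|^T$,

$$
\operatorname{tr}\big[W\Phi_\sigma(|u\rangle\langle u|)\big]=d\operatorname{tr}[\sigma(P_u\otimes W)],\qquad \operatorname{tr}[\rho(P_u\otimes\mathbb 1)]=\frac1d. \tag{3}
$$

Finally, we use the following standard facts [24]. The logarithm is operator monotone and operator concave. Its derivative at $Z>0$ in the direction $X$ is

$$
\mathcal D_Z(X)=\int_0^\infty(Z+t)^{-1}X(Z+t)^{-1}\,dt,
$$

which is a positive linear map with $\mathcal D_Z(Z)=\mathbb 1$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for Hermitian $A,B$.

## 3 Penalized-likelihood quantum measurement tomography

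### 3.1 Protocol

The core of the protocol estimates an arbitrary state $\rho$ of dimension $D\ge2$. Its inputs are a set $\mathcal A$ of $M$ Hermitian $D\times D$ matrices, called *tests*, and a tolerance $0<\gamma\le1/2$. Define

$$
\ell=\ln\frac D\gamma,\quad S=\Big\lceil\log_2\frac\ell\gamma\Big\rceil,\quad \zeta=\frac\gamma S,\quad \lambda=\frac1{48\,\ell S},\quad K=\Big\lceil\frac{4\ln(2M+4)}{\lambda\zeta}\Big\rceil. \tag{4}
$$

Note that $\ell>1$ and $S\ge2$. There will be $S$ rounds with $K$ copies each.

**Candidate states.** Let $\mathcal S$ be the set of states $\sigma\ge e^{-\ell}\mathbb 1$. A *word* is a finite string over the alphabet $\mathcal A\cup\{\,[\,,\,]\,\}$ whose brackets are properly matched. Its length $|p|$ counts all symbols. Each word $p$ defines a map $\sigma\mapsto p(\sigma)$ on $\mathcal S$ by the following rules.

- The empty word acts as the identity.
- A letter $A\in\mathcal A$ acts as
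$$
U_A(\sigma)=(1-\gamma)\frac{e^{\ln\sigma+A}}{\operatorname{tr}e^{\ln\sigma+A}}+\gamma\frac{\mathbb 1}{D}.
$$
- Concatenation acts as composition: $(pq)(\sigma)=q(p(\sigma))$.
- Brackets take a midpoint: $[p] (\sigma)=\tfrac12\big(\sigma+p(\sigma)\big)$.

All these maps preserve $\mathcal S$. There are at most $(M+2)^k$ words of length $k$, so the weights

$$
w_p=\tfrac12(2M+4)^{-|p|}
$$

satisfy $\sum_pw_p\le1$ and $\ln(1/w_p)\le(|p|+1)\ln(2M+4)$.

**Selection measurement.** Suppose we are given finitely many Hermitian matrices $F_y$ with $\lambda F_y\ge-\tfrac12\mathbb 1$, and positive weights $w_y$ with $\sum_yw_y\le1$. Set

$$
T_y=\mathbb 1+\lambda F_y,\qquad Z_k=\sum_yw_yT_y^{\otimes k},\qquad \Pi^{(k)}_y=\mathcal D_{Z_k}\big(w_yT_y^{\otimes k}\big). \tag{5}
$$

For each $k$, the operators $\Pi_y^{(k)}$ are positive and sum to $\mathcal D_{Z_k}(Z_k)=\mathbb 1$. The selection measurement draws $k$ uniformly from $\{0,\dots,K-1\}$ and applies this POVM to $k$ of the $K$ copies. For $k=0$ it samples $y$ with probability $w_y/Z_0$.

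To learn an admissible channel $\Phi$ to error $\epsilon\le1$, we take

$$
\theta=\frac\epsilon{12},\qquad \gamma=\frac{\theta^2}{15d},\qquad \mathcal A=\{\pm\theta\,P_u\otimes W:\ u\in\mathcal N,\ W\in\mathcal W\}, \tag{6}
$$

and proceed as follows.

1. *Data collection.* Use $\Phi$ to prepare $SK$ copies of its Choi state $\rho$. These calls can be made in parallel.

2. *Penalized-likelihood estimator.* Start from $\sigma_0=\mathbb 1/D$. In round $s=1,\dots,S$, consider the finitely many words with $s\zeta|p|\le\ell$, and the observables
$$
F_p=\ln p(\sigma_{s-1})-\ln\sigma_{s-1}-s\zeta|p|\,\mathbb 1. \tag{7}
$$
Apply the selection measurement for $(F_p,w_p)$ to $K$ fresh copies. If the outcome is $p$, set $\sigma_s=p(\sigma_{s-1})$.

3. *Projection.* Output an admissible channel $\Phi^*$ that minimizes $d_{\rm ext}(\Phi^*,\Phi_{\sigma_S})$.

Step 2 is well defined because $F_p\ge-2\ell\,\mathbb 1$ and $2\ell\lambda\le1/2$. In the measurement case, step 3 outputs a POVM and is the projection used in Ref. [5].

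### 3.2 Error analysis for the state estimate

We first show that the selection measurement competes with every candidate. Its loss depends only on the weight and the second moment of that candidate.

**Lemma 1.** *Let $Y$ be the outcome of the selection measurement on $\rho^{\otimes K}$. For every state $\rho$ and every index $y$,*

$$
\mathbb E\operatorname{tr}(\rho F_Y)\ \ge\ \operatorname{tr}(\rho F_y)-\lambda\operatorname{tr}(\rho F_y^2)-\frac{\ln(1/w_y)}{\lambda K}. \tag{8}
$$

*Proof.* By Eq. (5),

$$
Z_{k+1}-Z_k\otimes\mathbb 1=\lambda\sum_xw_xT_x^{\otimes k}\otimes F_x.
$$

An operator concave function lies below its tangent. Moreover, $\mathcal D_{Z\otimes\mathbb 1}(X\otimes F)=\mathcal D_Z(X)\otimes F$. Hence

$$
\ln Z_{k+1}\le(\ln Z_k)\otimes\mathbb 1+\lambda\sum_x\Pi_x^{(k)}\otimes F_x.
$$

Take the expectation in $\rho^{\otimes(k+1)}$ and sum over $k=0,\dots,K-1$. The logarithms telescope and $\ln Z_0\le0$, so

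$$
\operatorname{tr}(\rho^{\otimes K}\ln Z_K)\le\lambda\sum_{k=0}^{K-1}\sum_x\operatorname{tr}\big(\rho^{\otimes k}\Pi_x^{(k)}\big)\operatorname{tr}(\rho F_x)=\lambda K\,\mathbb E\operatorname{tr}(\rho F_Y).
$$

On the other hand, $Z_K\ge w_yT_y^{\otimes K}$, and operator monotonicity gives

$$
\operatorname{tr}(\rho^{\otimes K}\ln Z_K)\ge\ln w_y+K\operatorname{tr}(\rho\ln T_y).
$$

Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we have $\ln T_y\ge\lambda F_y-\lambda^2F_y^2$. Combining these inequalities proves Eq. (8). ∎

To apply Lemma 1 to Eq. (7), we need the second moment of a difference of logarithms. It is controlled by the following quantitative form of operator concavity, proved in Appendix A.

**Lemma 2.** *Let $\ell\ge1$ and $e^{-\ell}\mathbb 1\le\sigma,\tau\le\mathbb 1$. Then*

$$
(\ln\tau-\ln\sigma)^2\le24\ell\left(\ln\frac{\sigma+\tau}2-\frac{\ln\sigma+\ln\tau}2\right)+2e^{-2\ell}\,\mathbb 1.
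$$

We can now state the guarantee for step 2. It holds for any state and any set of tests.

**Theorem 3.** *Let $\mathcal A$ be a set of $M$ Hermitian $D\times D$ matrices and let $0<\gamma\le1/2$. Step 2 uses*

$$
SK=\mathcal O\!\left(\frac{\ln(2M)}{\gamma}\,\ell S^3\right)
$$

*copies of $\rho$, with $\ell$ and $S$ as in Eq. (4). With probability at least $3/4$, its output $\sigma=\sigma_S$ satisfies*

$$
\operatorname{tr}(\rho A)\le\ln\operatorname{tr}(\sigma e^A)+15\gamma\qquad\text{for all }A\in\mathcal A. \tag{9}
$$

This is a relative-error guarantee. Suppose that $\pm\theta O\in\mathcal A$, with $\|O\|\le1$ and $0<\theta\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and $\ln(1+x)\le x$, Eq. (9) gives

$$
|\operatorname{tr}[(\rho-\sigma)O]|\le\theta\operatorname{tr}(\sigma O^2)+\frac{15\gamma}\theta. \tag{10}
$$

*Proof.* Let $\mathcal L(\sigma)=\operatorname{tr}(\rho\ln\sigma)$ be the expected log-likelihood. It takes values in $[-\ell,0]$ on $\mathcal S$. For a penalty $\eta\ge0$, define the remaining gain

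$$
G(\sigma,\eta)=\sup_p\big\{\mathcal L(p(\sigma))-\mathcal L(\sigma)-\eta|p|\big\},
$$

where the supremum is over all words. It is at most $\ell$, and the empty word shows that it is nonnegative. Write $G_s=G(\sigma_s,s\zeta)$. We will prove that

$$
\mathbb E[G_s\mid\sigma_{s-1}]\le\tfrac12G_{s-1}+2\zeta. \tag{11}
$$

Fix $\sigma=\sigma_{s-1}$ and let $\eta=s\zeta\le\gamma$. Words with $\eta|p|>\ell$ have negative penalized gain. The supremum $g=G(\sigma,\eta)$ is therefore attained at a word $p$ that is among the candidates of round $s$. Put

$$
k=|p|,\qquad\tau=p(\sigma),\qquad h=\mathcal L(\tau)-\mathcal L(\sigma)=g+\eta k.
$$

*The best word is short.* The previous penalty was $\eta-\zeta$, so

$$
G_{s-1}\ge h-(\eta-\zeta)k=g+\zeta k.
$$

Since $g\ge0$ and $\eta\le S\zeta$, it follows that

$$
\zeta k\le G_{s-1},\qquad h\le S\,G_{s-1}. \tag{12}
$$

*The best word has a small second moment.* The word $[p]$ has length $k+2$ and cannot have a larger penalized gain than $p$. Thus $\mathcal L\big(\tfrac{\sigma+\tau}2\big)\le\mathcal L(\tau)+2\eta$, or equivalently

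$$
\mathcal L\Big(\frac{\sigma+\tau}2\Big)-\frac{\mathcal L(\sigma)+\mathcal L(\tau)}2\le\frac h2+2\eta.
$$

Let $H=\ln\tau-\ln\sigma$. Taking the expectation of Lemma 2 in $\rho$ gives

$$
\operatorname{tr}(\rho H^2)\le12\ell h+48\ell\eta+2(\gamma/D)^2\le12\ell h+49\ell\gamma.
$$

Now $F_p=H-\eta k\mathbb 1$ and $\operatorname{tr}(\rho H)=h\ge\eta k$. Hence

$$
\operatorname{tr}(\rho F_p^2)=\operatorname{tr}(\rho H^2)-2\eta kh+\eta^2k^2\le12\ell S\,G_{s-1}+49\ell\gamma, \tag{13}
$$

where we also used Eq. (12).

*The selected word leaves little gain.* Let $Y$ be the word selected in round $s$. For any word $q$, the concatenation $Yq$ has penalized gain at most $g$ from $\sigma$. That gain splits into two parts:

$$
\operatorname{tr}(\rho F_Y)+\big\{\mathcal L(q(\sigma_s))-\mathcal L(\sigma_s)-\eta|q|\big\}\le g=\operatorname{tr}(\rho F_p).
$$

Taking the supremum over $q$ gives $G_s\le\operatorname{tr}(\rho F_p)-\operatorname{tr}(\rho F_Y)$. Lemma 1 with $y=p$, together with Eqs. (4), (12) and (13), now yields

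$$
\begin{aligned}
\mathbb E[G_s\mid\sigma_{s-1}]
&\le\lambda\operatorname{tr}(\rho F_p^2)+\frac{(k+1)\ln(2M+4)}{\lambda K}\\
&\le\frac{G_{s-1}}4+\frac{49}{48}\zeta+\frac{(k+1)\zeta}4\\
&\le\frac{G_{s-1}}2+2\zeta .
\end{aligned}
$$

This is Eq. (11). Iterating from $G_0\le\ell$, and using $S\ge2$, we find

$$
\mathbb E\,G_S\le2^{-S}\ell+4\zeta\le3\gamma.
$$

By Markov's inequality, $G_S\le12\gamma$ with probability at least $3/4$.

*A state with little remaining gain passes every test.* Assume $G_S\le12\gamma$, and now let $\sigma=\sigma_S$. The final penalty is $S\zeta=\gamma$, so every one-letter word satisfies

$$
\mathcal L(U_A(\sigma))-\mathcal L(\sigma)\le13\gamma.
$$

Drop the identity term from $U_A(\sigma)$ using operator monotonicity, and then apply the Golden–Thompson inequality. This gives

$$
\mathcal L(U_A(\sigma))-\mathcal L(\sigma)\ge\ln(1-\gamma)+\operatorname{tr}(\rho A)-\ln\operatorname{tr}(\sigma e^A).
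$$

Since $\ln(1-\gamma)\ge-2\gamma$, Eq. (9) follows. ∎

### 3.3 Error analysis for the operational distance

**Theorem 4.** *Let $0<\epsilon\le1$ and $0<\delta\le1/3$. There is a protocol that, for any $L$-outcome POVM $E$ on $\mathbb C^d$, outputs a POVM $E^*$ with $d_{\rm op}(E,E^*)\le\epsilon$ with probability at least $1-\delta$, from*

$$
N=\mathcal O\!\left(\frac{d^2+dL}{\epsilon^2}\,\ln^4\frac{dL}{\epsilon}\,\ln\frac1\delta\right)
$$

*uses. The same guarantee holds for channels from $\mathbb C^d$ to $\mathbb C^b$ with*

$$
N=\mathcal O\!\left(\frac{d^2+db^2}{\epsilon^2}\,\ln^4\frac{db}{\epsilon}\,\ln\frac1\delta\right).
$$

There is no assumption on the ranks or the structure of the POVM elements. For $L=d$ and constant $\epsilon$, the bound is $\widetilde{\mathcal O}(d^2)$, although the POVM has $d^3-d^2$ parameters.

*Proof.* Run the protocol with the choices in Eq. (6). Then $\ln M=\mathcal O(d+m)$ and $1/\gamma=\mathcal O(d/\epsilon^2)$, and both $\ell$ and $S$ are $\mathcal O(\ln(db/\epsilon))$. One run therefore takes $\mathcal O\big(d(d+m)\epsilon^{-2}\ln^4(db/\epsilon)\big)$ uses.

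Suppose that Eq. (9) holds, and let $\mu_u=\operatorname{tr}[\sigma(P_u\otimes\mathbb 1)]$. Since $(P_u\otimes W)^2\le P_u\otimes\mathbb 1$, Eq. (10) gives

$$
\big|\operatorname{tr}[(\rho-\sigma)(P_u\otimes W)]\big|\le\theta\mu_u+\frac\theta d\qquad(u\in\mathcal N,\ W\in\mathcal W). \tag{14}
$$

For $W=\mathbb 1$, this and Eq. (3) imply $\mu_u-1/d\le\theta\mu_u+\theta/d$. As $\theta\le1/12$, we get $\mu_u\le2/d$. The right-hand side of Eq. (14) is thus at most $3\theta/d$. Equations (2) and (3) then give

$$
d_{\rm ext}(\Phi,\Phi_\sigma)\le2d\cdot\frac{3\theta}d=\frac\epsilon2.
$$

The true channel is a candidate in the projection step, so

$$
d_{\rm op}(\Phi,\Phi^*)\le d_{\rm ext}(\Phi,\Phi_\sigma)+d_{\rm ext}(\Phi_\sigma,\Phi^*)\le2\,d_{\rm ext}(\Phi,\Phi_\sigma)\le\epsilon.
$$

This happens with probability at least $3/4$.

To reach confidence $1-\delta$, make $\mathcal O(\ln(1/\delta))$ independent runs at accuracy $\epsilon/3$. By Hoeffding's inequality, more than half of them succeed with probability at least $1-\delta$. On that event, some estimate lies within $2\epsilon/3$ of more than half of the estimates, and any such estimate is within $\epsilon$ of $\Phi$. We output one of them. ∎

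### 3.4 Removing the logarithms at high precision

When $\epsilon$ is small, a different estimator attains Eq. (1) with no logarithmic loss. It applies the random purification channel [25] separately to the ancillas belonging to each outcome. This adapts the reductions to pure-state tomography in Refs. [6, 15].

**Theorem 5.** *Let $0<\epsilon\le1$, $0<\delta\le1/3$ and $\kappa=\ln(2^{L+2}9^{2d}/\delta)$. An $L$-outcome POVM on $\mathbb C^d$ can be learned to operational distance $\epsilon$, with probability at least $1-\delta$, from*

$$
N=\mathcal O\!\left(\frac{d\kappa}{\epsilon^2}+\frac{d\sqrt{dL\kappa}}{\epsilon}\right)
$$

*uses. In particular, if $\epsilon\le\min\{d,L\}^{-1/2}$, then*

$$
N=\mathcal O\!\left(\frac{d^2+dL+d\ln(1/\delta)}{\epsilon^2}\right).
$$

The proof is in Appendix B. For $L=d$ and constant $\epsilon$, this bound is $\mathcal O(d^{5/2})$, so Theorem 4 is needed to cover the full range.

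## 4 Minimum sample complexity

We now show that no protocol improves on these rates. As in Ref. [5], we reduce tomography to identifying a member of a well-separated family. To handle coherent strategies, we choose families in which one use of the device can be simulated from one toss of a slightly biased coin. This is the classical simulation method of quantum metrology [26].

### 4.1 Construction of the packings

For $0<\eta\le1$, call $\Phi_1,\dots,\Phi_R$ an *$\eta$-family* if $\Phi_x=\Phi_0+\eta\Gamma_x$, where $\Phi_0$ and all the maps $\Phi_0\pm\Gamma_x$ are admissible channels.

**Lemma 6.** *For every $0<\eta\le1$, there is an $\eta$-family with $R\ge2$ and $\ln R=\Omega(d^2+dm)$ whose members are pairwise at operational distance at least $\eta/4$.*

*Proof.* We construct one family with $\ln R=\Omega(d^2)$ and one with $\ln R=\Omega(dm)$, and take the larger.

*Two-outcome measurements.* The Hermitian $d\times d$ matrices form a real space of dimension $d^2$. By comparing volumes, its spectral-norm unit ball contains $R\ge2^{d^2}$ matrices $H_x$ at pairwise distance at least $1/2$. The POVMs

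$$
\left(\frac{\mathbb 1+\eta H_x}2,\ \frac{\mathbb 1-\eta H_x}2,\ 0,\dots,0\right)
$$

form an $\eta$-family in both the measurement and the channel case. Their pairwise distances are $\eta\|H_x-H_{x'}\|/2\ge\eta/4$.

*Confusion matrices.* In the measurement case, let $r=\lfloor L/2\rfloor$. The Gilbert–Varshamov bound gives a set $\mathcal C\subset\{\pm1\}^r$ of size at least $e^{r/8}$ with pairwise Hamming distances at least $r/4$. For $(z^1,\dots,z^d)\in\mathcal C^d$ and $j=1,\dots,r$, define

$$
E_{2j-1}=\sum_{i=1}^d\frac{1+\eta z^i_j}{2r}|i\rangle\langle i|,\qquad E_{2j}=\sum_{i=1}^d\frac{1-\eta z^i_j}{2r}|i\rangle\langle i|, \tag{15}
$$

with $E_L=0$ if $L$ is odd. This is an $\eta$-family with $\ln R\ge dr/8$. Two distinct members differ in some $z^i$. On input $|i\rangle$, their outcome distributions are at total variation distance at least $\eta/4$.

*Quantum outputs.* In the channel case, work in an output subspace of even dimension $b'=2\lfloor b/2\rfloor$. It contains $\exp(\Omega(b^2))$ projectors of rank $b'/2$ with $\|P-P'\|_1\ge b'/4$ for all distinct pairs (Ref. [27], restated as Lemma 4 of Ref. [5]). For bounded $b$, two complementary projectors suffice. Given a $d$-tuple $(P_1,\dots,P_d)$ of these projectors, consider the channel that measures the computational basis and, on result $i$, prepares

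$$
\frac{\mathbb 1_{b'}+\eta(2P_i-\mathbb 1_{b'})}{b'}.
$$

These channels form an $\eta$-family with $\ln R=\Omega(db^2)$. For two distinct members, some input $|i\rangle$ gives outputs at trace distance $\eta\|P_i-P_i'\|_1/b'\ge\eta/4$. ∎

### 4.2 Upper bound on the information per use

**Lemma 7.** *Suppose a protocol with $N$ uses identifies each member of an $\eta$-family of size $R\ge2$ with probability at least $2/3$. Then $N\ge\ln R/(21\eta^2)$.*

*Proof.* Let $Q_x$ and $Q_0$ be the output distributions of the protocol when it is run on $\Phi_x$ and $\Phi_0$. For fixed $x$, put $\Phi^\pm=\Phi_0\pm\Gamma_x$. Then

$$
\Phi_x=\frac{1+\eta}2\Phi^++\frac{1-\eta}2\Phi^-,\qquad\Phi_0=\frac12\Phi^++\frac12\Phi^-.
$$

Given a string of $N$ signs, run the protocol and answer its $t$-th call with $\Phi^+$ or $\Phi^-$ according to the $t$-th sign. This defines a stochastic map from sign strings to outputs. By linearity in each call, it sends independent signs of mean $\eta$ to $Q_x$, and independent uniform signs to $Q_0$. Data processing for the Kullback–Leibler divergence gives

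$$
\mathrm{KL}(Q_x\|Q_0)\le N\,\mathrm{kl}\Big(\frac{1+\eta}2\,\Big\|\,\frac12\Big)\le N\eta^2,
$$

where $\mathrm{kl}$ is the binary divergence.

Choose $x$ with $Q_0(x)\le1/R$. Since $Q_x(x)\ge2/3$, a second use of data processing gives $N\eta^2\ge c$, where $c=\mathrm{kl}(2/3\,\|\,1/R)$. The definition of $\mathrm{kl}$ shows that $c\ge\frac23\ln R-\ln2$, and Pinsker's inequality shows that $c\ge1/18$. Hence $\frac23\ln R\le(1+18\ln2)\,c$, which implies $c\ge\ln R/21$. ∎

### 4.3 Lower bound on the sample complexity

**Theorem 8.** *Let $\epsilon\le1/9$. Any protocol that learns every $L$-outcome POVM on $\mathbb C^d$ to operational distance $\epsilon$, with probability at least $2/3$, needs*

$$
N=\Omega\!\left(\frac{d^2+dL}{\epsilon^2}\right)
$$

*uses. It needs $\Omega(dL/\epsilon^2)$ uses even if all POVM elements are promised to be diagonal. For channels from $\mathbb C^d$ to $\mathbb C^b$, the bound is $\Omega((d^2+db^2)/\epsilon^2)$.*

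*Proof.* Apply Lemma 6 with $\eta=9\epsilon$. The members of the family are more than $2\epsilon$ apart, so an $\epsilon$-accurate estimate identifies the true one. Lemma 7 gives $N=\Omega((d^2+dm)/\epsilon^2)$. For diagonal POVMs, use the family in Eq. (15). ∎

Together, Theorems 4 and 8 prove Eq. (1) and its analogue for channels.

## 5 Application to error mitigation

Consider an $n$-qubit readout $E$, so that $d=L=2^n$. Its confusion matrix has entries $\langle i|E_j|i\rangle$. By the diagonal case of Theorem 8, learning every column to total variation distance $\epsilon$ takes $\Omega(4^n/\epsilon^2)$ uses, whatever the strategy. Theorem 4 learns the whole detector to the same accuracy, with constant confidence, from

$$
\mathcal O\!\left(\frac{4^n\,(n+\ln(1/\epsilon))^4}{\epsilon^2}\right)
$$

uses. Non-adaptive single-copy protocols need $\Theta(8^n/\epsilon^2)$ [5].

The full estimate also allows coherent readout errors to be corrected. Suppose that, after tomography, we find real coefficients $f_j$ with $\sum_jf_jE_j^*=O$ for an observable $O$ of interest. Reporting $f_j$ on outcome $j$ then has bias

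$$
\Big|\sum_jf_j\operatorname{tr}(E_j\varrho)-\operatorname{tr}(O\varrho)\Big|\le\max_j|f_j|\sum_j\big|\operatorname{tr}[(E_j-E_j^*)\varrho]\big|\le2\epsilon\max_j|f_j|.
$$

On the single event $d_{\rm op}(E,E^*)\le\epsilon$, this holds for all states $\varrho$ and all such choices of $O$ and $f$. The residual-error bound for classical mitigation in Ref. [5] also applies unchanged, because the estimation error enters it only through $d_{\rm op}$.

## 6 Synopsis

We have shown that learning an $L$-outcome measurement in dimension $d$, to operational distance $\epsilon$, takes $\widetilde\Theta((d^2+dL)/\epsilon^2)$ uses. For channels with output dimension $b$, the rate in induced trace distance is $\widetilde\Theta((d^2+db^2)/\epsilon^2)$. In both problems, fewer uses than parameters can suffice to predict the device's behavior on every input. Parallel calls on maximally entangled inputs achieve these rates, so sequential access saves at most logarithmic factors.

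Two questions remain open. The first is whether the logarithms in Theorem 4 can be removed for $\epsilon>\min\{d,L\}^{-1/2}$. The second concerns computation. Our protocol stores many ancillas and selects among exponentially many words, whereas the protocol of Ref. [5] needs no quantum memory and has been run on hardware. We do not know whether $\widetilde{\mathcal O}(d^2)$ uses suffice for $L=d$ and constant $\epsilon$ when the running time must be polynomial in $d$.

## Appendix A: Proof of Lemma 2

Let $a=e^{-\ell}\le1/2$ and

$$
J=\ln\frac{\sigma+\tau}2-\frac{\ln\sigma+\ln\tau}2.
$$

For $t\ge0$, define

$$
P_t=(\sigma+t)^{-1},\qquad Q_t=(\tau+t)^{-1},\qquad R_t=P_t+Q_t,\qquad X_t=P_t-Q_t.
$$

The representation $\ln x=\int_0^\infty[(1+t)^{-1}-(x+t)^{-1}]\,dt$ gives

$$
\ln\tau-\ln\sigma=\int_0^\infty X_t\,dt,\qquad J=\int_0^\infty\Big[\tfrac12R_t-2\big(P_t^{-1}+Q_t^{-1}\big)^{-1}\Big]dt.
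$$

Suppressing the index $t$, we have $X=2P-R$ and $PR^{-1}Q=(P^{-1}+Q^{-1})^{-1}$. Therefore

$$
XR^{-1}X=4PR^{-1}P-4P+R=R-4PR^{-1}Q=R-4(P^{-1}+Q^{-1})^{-1},
$$

and so

$$
2J=\int_0^\infty X_tR_t^{-1}X_t\,dt. \tag{16}
$$

Split the integral of $X_t$ at $t=1/a$, and write $\ln\tau-\ln\sigma=H_1+H_2$ for the two parts. Since $R_t\le2(a+t)^{-1}\mathbb 1$ and $1+a^{-2}\le a^{-3}$,

$$
\int_0^{1/a}R_t\,dt\le2\ln(1+a^{-2})\,\mathbb 1\le6\ell\,\mathbb 1.
$$

For unit vectors $v,w$, the Cauchy–Schwarz inequality and Eq. (16) give

$$
|\langle w|H_1|v\rangle|^2\le\int_0^{1/a}\langle w|R_t|w\rangle\,dt\int_0^{1/a}\langle v|X_tR_t^{-1}X_t|v\rangle\,dt\le12\ell\,\langle v|J|v\rangle.
$$

Hence $\|H_1v\|^2\le12\ell\langle v|J|v\rangle$.

The tail equals $H_2=\ln(\mathbb 1+a\tau)-\ln(\mathbb 1+a\sigma)$. Both terms lie between $0$ and $a\mathbb 1$, so $\|H_2\|\le a$. It follows that, for every unit vector $v$,

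$$
\langle v|(\ln\tau-\ln\sigma)^2|v\rangle\le2\|H_1v\|^2+2\|H_2v\|^2\le24\ell\,\langle v|J|v\rangle+2a^2.\qquad∎
$$

## Appendix B: Proof of Theorem 5

For a $d\times d$ matrix $B$, write $|B\rangle\!\rangle=\sum_{x,y}B_{xy}|x\rangle|y\rangle$. We use the following result of Tang, Wright and Zhandry [25], as stated in Theorem 1.1 of Ref. [15].

**Lemma 9 (Random purification).** *For all $k$ and $d$, there is a channel that, for every state $\omega$ on $\mathbb C^d$, maps $\omega^{\otimes k}$ to*

$$
\mathbb E_U\big(|\omega^{1/2}U\rangle\!\rangle\langle\!\langle\omega^{1/2}U|\big)^{\otimes k},
$$

*where $U$ is a Haar-random $d\times d$ unitary.*

### B.1 The estimator

Draw the number of uses from a Poisson distribution with mean $\nu$, to be chosen below. In each use, measure half of a maximally entangled state and keep the other half. The number $k_j$ of occurrences of outcome $j$ is then Poisson with mean $\nu\operatorname{tr}(E_j)/d$, independently over $j$. Each occurrence leaves an ancilla in the state $E_j^T/\operatorname{tr}E_j$.

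Apply Lemma 9 to the $k_j$ ancillas of outcome $j$. The output is supported on the symmetric subspace, which we identify with the $k_j$-particle sector of $d^2$ bosonic modes. If $k_j=0$, use the vacuum. Recall that a phase-averaged coherent state is a Poisson mixture of tensor powers of its normalized amplitude. The Haar measure is invariant under global phases. After averaging over $k_j$, the modes are therefore in a mixture of coherent states with amplitude

$$
C_j=\sqrt{\nu/d}\,(E_j^T)^{1/2}U_j,
$$

where the $U_j$ are independent Haar unitaries.

Heterodyne detection of these modes returns $B_j=C_j+\Xi_j$. The entries of the $\Xi_j$ are independent complex Gaussians with mean zero and unit second absolute moment, and they are independent of the $U_j$. Define

$$
\hat E_j^T=\frac d\nu\big(B_jB_j^\dagger-d\,\mathbb 1\big),
$$

and let $E^*$ be a POVM closest to $\hat E$ in $d_{\rm ext}$.

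### B.2 Concentration

Condition on the $U_j$. Fix $u\in\mathcal N$ and $a\in\{\pm1\}^L$, and let $\beta_j=C_j^\dagger u$. Then

$$
\|\beta_j\|^2=\frac\nu d\langle u|E_j^T|u\rangle,\qquad\sum_j\|\beta_j\|^2=\frac\nu d.
$$

The vectors $g_j=\Xi_j^\dagger u$ are independent standard complex Gaussians in $\mathbb C^d$. Consider

$$
Z=\frac\nu d\sum_ja_j\langle u|(\hat E_j-E_j)^T|u\rangle=\sum_ja_j\big(\|\beta_j+g_j\|^2-\|\beta_j\|^2-d\big).
$$

For $|t|\le1/2$, a Gaussian integral gives

$$
\ln\mathbb E\,e^{t(\|\beta+g\|^2-\|\beta\|^2-d)}=-d\big(\ln(1-t)+t\big)+\frac{t^2\|\beta\|^2}{1-t}\le t^2\big(d+2\|\beta\|^2\big).
$$

Thus $\ln\mathbb E\,e^{tZ}\le t^2V$ for $|t|\le1/2$, where $V=dL+2\nu/d$. The Chernoff bound with $|t|=\min\{\sqrt{\kappa/V},1/2\}$ yields

$$
\Pr\big(|Z|>2\sqrt{V\kappa}+4\kappa\big)\le2e^{-\kappa}.
$$

Take a union bound over the at most $2^L9^{2d}$ pairs $(a,u)$. By the choice of $\kappa$, the total failure probability is at most $\delta/2$. The sign vectors are the extreme points of the unit ball of $\mathcal B$, and passing from $\mathcal N$ to the spectral norm costs a factor 2. Outside the failure event we therefore have

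$$
d_{\rm op}(E,E^*)\le2\,d_{\rm ext}(E,\hat E)\le\frac{2d}\nu\big(2\sqrt{V\kappa}+4\kappa\big)\le\frac{4d\sqrt{dL\kappa}}\nu+4\sqrt{\frac{2d\kappa}\nu}+\frac{8d\kappa}\nu.
$$

This is at most $\epsilon$ for

$$
\nu=\frac{288\,d\kappa}{\epsilon^2}+\frac{12\,d\sqrt{dL\kappa}}{\epsilon}.
$$

To obtain a fixed budget, abort if the Poisson variable exceeds $2\nu$. This has probability at most $e^{-\nu/3}\le\delta/2$, which proves the first claim.

Finally, $\kappa=\Theta(d+L+\ln(1/\delta))$. If $\epsilon\le\min\{d,L\}^{-1/2}$, then $\epsilon^2dL\le\max\{d,L\}=\mathcal O(\kappa)$. The second term of $\nu$ is then at most a constant times the first, which proves the second claim. ∎
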